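# LARGE DEVIATIONS OF THE MOMENTS IN THE ALMOST SURE CENTRAL LIMIT THEOREM FOR STOCHASTIC APPROXIMATION ALGORITHMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compute the probability that a stochastic approximation algorithm in $\mathbb R^d$ departs from the almost sure central limit theorem. Assume that the mean field attracts globally at a linear rate compatible with the steps, and that the noise has moments of all orders and a limiting covariance. The weighted empirical measures then have the same large deviations as the limiting Ornstein–Uhlenbeck process. For additive i.i.d. noise, the moment assumption is necessary. We then obtain the large deviations of the moments of every order $p$, for Robbins–Monro algorithms with bounded noise, Lipschitz and strongly monotone increments, and steps such as $\gamma_0n^{-\alpha}$, $1/2<\alpha\le1$. They are universal for $p<2$. For $p\ge2$ they involve a variational constant that depends on the nonlinear algorithm and on the whole law of the noise. This can produce a phase transition in the quadratic strong law, which we describe explicitly in dimension one. For $p>2$ the deviations occur at a slower speed.

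## 1. Introduction

Consider a random walk $(S_n)$ with centered i.i.d. increments of variance $\sigma^2$. By the almost sure central limit theorem (ASCLT) of Brosamler [7], Schatte [27] and Lacey and Philipp [20], the measures

$$\frac1{\log n}\sum_{k=1}^n\frac1k\,\delta_{S_k/\sqrt k}$$

converge almost surely to $\mathcal N(0,\sigma^2)$. The convergence of their moments is studied by Bercu [2] and Bercu and Fort [3]. When the increments have moments of all orders, Heck [16] and March and Seppäläinen [23] proved a large deviation principle (LDP) for these measures in the weak topology. Its rate function is that of an Ornstein–Uhlenbeck process, whatever the law of the increments. Lifshits and Stankevich [22] showed that the moment assumption is optimal, and Heck and Maaouia [17] treated martingale additive functionals.

We are concerned with the algorithm

$$Z_{n+1}=Z_n+\gamma_n\,[h(Z_n)+R_{n+1}]+\sigma_n\varepsilon_{n+1}\tag{1.1}$$

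for finding a zero $z^*$ of $h:\mathbb R^d\to\mathbb R^d$. Set $s_n=\sum_{k\le n}\gamma_k$, $v_n=\gamma_n\sigma_n^{-2}$, and

$$U_n=\sqrt{v_n}\,(Z_n-z^*),\qquad G_n=\frac1{s_n}\sum_{k=1}^n\gamma_k\delta_{U_k},\qquad M_n=\frac1{s_n}\sum_{k=1}^n\gamma_k|U_k|^2 .$$

Pelletier proved that $G_n$ converges almost surely to a Gaussian law $G$ [26], and that $M_n$ converges to its second moment [25]. In dimension one, Cénac [9] extended this quadratic strong law to all moments. When $\sigma_n=\gamma_n$, the quantity $s_nM_n=\sum_{k\le n}|Z_k-z^*|^2$ is the cumulated squared error, which Lai and Robbins [21] use as the cost of the algorithm.

These theorems do not say how likely it is that a run of length $n$ misses the limit. The large deviation results of Dupuis and Kushner [13] and Hult *et al.* [18] concern the path of $(Z_n)$ on a bounded time window, and do not answer this question. One might expect the answer to be given by the Ornstein–Uhlenbeck process that approximates $(U_n)$. We show that this is true for $G_n$, and that it can be false for the moments from order two onwards.

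Under global stability and moment assumptions, $G_n$ satisfies an LDP with speed $s_n$ and the Donsker–Varadhan rate function $I$ (Theorem 2.2). Our main result, Theorem 2.3, concerns Robbins–Monro algorithms with bounded noise, Lipschitz and strongly monotone increments, and $\gamma_ns_n\to0$. It has three regimes.

- The moments of order $p<2$ have the large deviations of the Ornstein–Uhlenbeck process.
- The pair $(G_n,M_n)$ satisfies an LDP with speed $s_n$ and rate function
$$I(\mu)+\Theta_2\Big(x-\int|u|^2d\mu\Big),\qquad x\ge\int|u|^2d\mu .$$
- For $p>2$ and $b>0$,
$$\log\mathbb P\Big(\int|u|^pdG_n\ge\int|u|^pdG+b\Big)\sim-\Theta_p\,(b\,s_n)^{2/p}.$$

The constants $\Theta_p$ are the best constants in a family of nonlinear inequalities of Hardy type. They depend on the algorithm far from $z^*$ and on the whole law of the noise.

The mechanism is as follows. An excursion of $(Z_n)$ of order one, made around step $k$, has probability of order $\exp(-C/\gamma_k)$. It adds a quantity of order $\gamma_k^{-p/2}$ to $s_n\int|u|^pdG_n$. Choose $k$ so that $\gamma_k^{-p/2}$ is of order $s_n$. The excursion is then invisible in $G_n$, but it shifts the $p$-th moment at a cost of order $s_n^{2/p}$. For $p\ge2$ this competes with every deviation of the Gaussian approximation.

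The closest earlier results on moments concern Gaussian processes and diffusions. Quadratic functionals are treated by Bryc and Dembo [8] and by Bercu, Gamboa and Rouault [4], where affine parts of rate functions already appear. For the Ornstein–Uhlenbeck process, the speed $T^{2/p}$ was identified by Nickelsen and Touchette [24]; see Bazhba *et al.* [1] for a rigorous treatment of one-dimensional diffusions. To our knowledge, the cases $p\ge2$ of Theorem 2.3 are new even for random walks. Our proof uses relative entropy in the manner of Dupuis and Ellis [12], together with splitting arguments going back to Kadec and Pełczyński [19] and Brezis and Lieb [6].

Section 2 states the results, Section 3 applies them to three algorithms, and Section 4 contains the proofs.

## 2. Assumptions and main results

Let $\mathcal P$ be the space of probability measures on $\mathbb R^d$, with the weak topology. We write $\mu(f)=\int f\,d\mu$ and $m_2(\mu)=\int|u|^2d\mu$.

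**Definition 2.1.** A sequence $(T_n)$ satisfies the LDP with speed $a_n$ and rate function $J$ if $J$ has compact level sets and, for every Borel set $B$,
$$-\inf_{B^\circ}J\le\liminf_n a_n^{-1}\log\mathbb P(T_n\in B)\le\limsup_n a_n^{-1}\log\mathbb P(T_n\in B)\le-\inf_{\bar B}J .$$

The disturbances are adapted to a filtration $(\mathcal F_n)$. The initial point $Z_1$, the steps and all the bounds below are deterministic.

$(H1)$ The function $h$ is differentiable at $z^*$, with differential $H$. There are $c,C>0$ such that, for all $z$,
$$|h(z)|\le C|z-z^*|,\qquad\langle z-z^*,h(z)\rangle\le-c|z-z^*|^2 .$$

$(H2)$ One has $\mathbb E[\varepsilon_{n+1}|\mathcal F_n]=0$. There are a positive definite matrix $\Gamma$ and a nondecreasing function $\omega$ with $\omega(0+)=0$ such that
$$\big\|\mathbb E[\varepsilon_{n+1}\varepsilon_{n+1}^{T}|\mathcal F_n]-\Gamma\big\|\le\omega(|Z_n-z^*|+1/n).$$

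$(H3)$ For every $m\ge2$, $\mathbb E[|\varepsilon_{n+1}|^m|\mathcal F_n]\le C_m(1+|Z_n-z^*|^m)$.

$(H4)$ The sequence $\sqrt{v_n}\,|R_{n+1}|$ is bounded by a deterministic sequence tending to zero.

$(H5)$ One has $\gamma_n\to0$, $s_n\to\infty$, $v_n\to\infty$, and for some $\kappa\in[0,c)$,
$$v_{n+1}/v_n=1+(2\kappa+o(1))\gamma_n .$$

For the moments we need the following structure, which implies $(H1)$ to $(H4)$.

$(H6)$ One has $\sigma_n=\gamma_n$, $\gamma_ns_n\to0$ and
$$Z_{n+1}=Z_n+\gamma_nF(Z_n,X_{n+1}),$$
where the $X_n$ are i.i.d. with law $\pi$ on a standard Borel space. For all $z,z',x$,
$$|F(z^*,x)|\le C,\qquad|F(z,x)-F(z',x)|\le C|z-z'|,$$
$$\langle F(z,x)-F(z',x),z-z'\rangle\le-c|z-z'|^2 .$$
The function $h(z)=\mathbb E F(z,X_1)$ vanishes at $z^*$ and is differentiable there. The covariance matrix $\Gamma$ of $F(z^*,X_1)$ is positive definite.

**Comments on the assumptions.** Conditions $(H1)$ to $(H4)$ are global and uniform counterparts of those in [9]. Local or almost sure conditions cannot suffice, since events of small probability now matter. In the Robbins–Monro case, the last part of $(H5)$ says that $\gamma_{n+1}^{-1}-\gamma_n^{-1}\to2\kappa$. Thus $\kappa=0$ for $\gamma_n=\gamma_0n^{-\alpha}$ with $\alpha<1$, and $\kappa=1/(2\gamma_0)$ for $\gamma_n=\gamma_0/n$. The condition $\gamma_ns_n\to0$ holds for $1/2<\alpha\le1$, which is the range of [9].

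Set $A=H+\kappa\,\mathrm{Id}$. Let $Y$ be the Ornstein–Uhlenbeck process
$$dY_t=AY_t\,dt+\Gamma^{1/2}dB_t,\qquad Y_0=0,$$
and let $G=\mathcal N(0,\Sigma)$ be its invariant law. Define
$$\mathcal H\varphi(u)=\langle Au,\nabla\varphi\rangle+\tfrac12\operatorname{tr}(\Gamma\nabla^2\varphi)+\tfrac12\langle\nabla\varphi,\Gamma\nabla\varphi\rangle,\qquad I(\mu)=\sup_{\varphi\in C_c^\infty}\big(-\mu(\mathcal H\varphi)\big).$$

We use the theorem of Donsker and Varadhan [11] in the following form (see also [15]). *The measures $T^{-1}\int_0^T\delta_{Y_t}dt$ satisfy the LDP in $\mathcal P$ with speed $T$ and rate function $I$, and $I$ vanishes only at $G$.* The supremum is often taken over more test functions, and a cutoff reduces it to $C_c^\infty$. When $d=1$ and $\Gamma=\sigma^2$,
$$I(\mu)=\frac{\sigma^2}2\int\Big(\big(\sqrt{d\mu/dG}\,\big)'\Big)^2dG,\tag{2.1}$$
with $I(\mu)=\infty$ when this integral is not defined.

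**Theorem 2.2.**

*(i) Under $(H1)$ to $(H5)$, $(G_n)$ satisfies the LDP in $\mathcal P$ with speed $s_n$ and rate function $I$.*

*(ii) Assume $(H1)$, $(H5)$ and $R_n=0$. Let $(\varepsilon_n)$ be i.i.d. and centered, with a positive definite covariance matrix. If $\varepsilon_1$ has an infinite moment, then $(G_n)$ satisfies no LDP with speed $s_n$ in the sense of Definition 2.1.*

We now assume $(H6)$ and define the constants that govern the moments. Let $K(\nu)$ be the relative entropy of a probability measure $\nu$ with respect to $\pi$. A *control* is a step function $t\mapsto\nu_t$ from an interval $[0,T]$ into the probability measures. Its *response* is the solution of
$$\dot y(t)=\int F(y(t),x)\,\nu_t(dx),\qquad y(0)=z^* .$$
For $f$ continuous and positively homogeneous of degree $p\ge2$, set
$$\Theta(f)=\inf\ \frac{\int_0^Te^{2\kappa t}K(\nu_t)\,dt}{\Big(\int_0^Te^{p\kappa t}f(y(t)-z^*)\,dt\Big)^{2/p}} .\tag{2.2}$$
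The infimum runs over all $T$ and all controls for which the lower integral is positive, with $\inf\emptyset=\infty$. Write $\Theta_p=\Theta(|\cdot|^p)$. We shall see that $\Theta(f)>0$. Moreover $\Theta_p<\infty$, since a small tilt of $\pi$ moves the mean of $F(z^*,\cdot)$.

**Theorem 2.3.** *Assume $(H5)$ and $(H6)$.*

*(i) If $f$ is continuous and $f(u)=o(|u|^2)$ at infinity, then $G_n(f)$ satisfies the LDP with speed $s_n$ and rate function*
$$x\mapsto\inf\{I(\mu):m_2(\mu)<\infty,\ \mu(f)=x\}.$$

*(ii) The pair $(G_n,M_n)$ satisfies the LDP in $\mathcal P\times\mathbb R$ with speed $s_n$ and rate function*
$$\mathcal J(\mu,x)=\begin{cases}I(\mu)+\Theta_2\,(x-m_2(\mu))&\text{if }m_2(\mu)\le x,\\ \infty&\text{otherwise.}\end{cases}$$

*(iii) Let $f$ be continuous and positively homogeneous of degree $p>2$. Assume that $f\ge0$ or that $d=1$. Then $G_n(f)$ satisfies the LDP with speed $s_n^{2/p}$. The rate function vanishes at $G(f)$ and equals*
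$$\Theta(f)\,(x-G(f))^{2/p}\ \text{ for }x>G(f),\qquad\Theta(-f)\,(G(f)-x)^{2/p}\ \text{ for }x<G(f).$$

In dimension one, this covers every even and odd moment considered in [9]. The quadratic case can then be made explicit.

**Corollary 2.4 (phase transition).** *Assume $(H5)$, $(H6)$ and $d=1$. Set $\sigma^2=\Gamma$, $a=-H-\kappa$ and*
$$J_0(x)=\frac{(2ax-\sigma^2)^2}{8\sigma^2x}\ \text{ for }x>0,\qquad J_0(x)=\infty\ \text{ for }x\le0 .$$
*Then $(M_n)$ satisfies the LDP with speed $s_n$ and the following rate function $J$.*

*(i) If $\Theta_2\ge a^2/(2\sigma^2)$, then $J=J_0$.*

*(ii) Otherwise, set $\beta=\sqrt{a^2-2\sigma^2\Theta_2}$ and $x^*=\sigma^2/(2\beta)$. Then $J=J_0$ on $(-\infty,x^*]$, and*
$$J(x)=\Theta_2\,x-\frac{a-\beta}2<J_0(x)\qquad\text{for }x>x^* .$$
*For every $x>x^*$, conditionally on $\{M_n\ge x\}$, $G_n$ converges in probability to $\mathcal N(0,x^*)$.*

*Finally, when $\kappa=0$,*
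$$\Theta_2=\inf_{z\ne z^*}\frac{L(z)}{(z-z^*)^2},\qquad\text{where}\quad L(z)=-\inf_{\vartheta\in\mathbb R}\log\mathbb E\,e^{\vartheta F(z,X_1)} .\tag{2.3}$$

The function $J_0$ is the Ornstein–Uhlenbeck rate. In case (ii), the typical errors stop growing at the variance $x^*$. The excess $x-x^*$ is carried by a vanishing proportion of the total weight $s_n$.

**Remark 2.5.** Theorem 2.3 needs some strong restriction on the noise. For the recursive mean, $G_n(|\cdot|^p)\ge\gamma_2|U_2|^p/s_n$. If $\log\mathbb P(|X_1|>t)=o(t^2)$, one observation therefore produces a deviation with probability $\exp(-o(s_n^{2/p}))$, and (ii) and (iii) fail. We do not treat the moments for unbounded noise with Gaussian or lighter tails.

## 3. Examples of applications

### 3.1. Recursive estimation of the mean

Let $F(z,x)=x-z$, where $X_1$ is real and bounded, with mean $z^*$ and variance $\sigma^2>0$. Here $c=1$ and $a=1-\kappa$. If $\nu_t$ shifts the mean by $u(t)$, then $w=e^{\kappa t}(y-z^*)$ solves $\dot w+aw=e^{\kappa t}u$.

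Suppose first that $\mathbb Ee^{\vartheta(X_1-z^*)}\le e^{\sigma^2\vartheta^2/2}$ for all $\vartheta$, as for symmetric signs or uniform variables. The least entropy needed for a shift $u$ is then at least $u^2/(2\sigma^2)$, and is equivalent to it as $u\to0$. We may multiply $u$ by a small constant, and extend $w$ by zero before time $0$ and by free decay after time $T$. This gives
$$\Theta_p=\frac1{2\sigma^2}\inf_{w\in H^1(\mathbb R)}\frac{\int(\dot w^2+a^2w^2)}{\|w\|_p^2}.$$
Thus $\Theta_2=a^2/(2\sigma^2)$ and there is no phase transition. For $p>2$, the infimum is attained at $w(t)=\cosh^{-2/(p-2)}((p-2)at/2)$ by Sz.-Nagy [28]. With $B$ the beta function,
$$\Theta_p=\frac{pa^2}{4\sigma^2}\left[\frac2{(p-2)a}\,B\Big(\frac p{p-2},\frac12\Big)\right]^{1-2/p}.\tag{3.1}$$

For $\gamma_n=1/n$ the algorithm is the sample mean and $a=1/2$. The constants are then those of the inequalities of Hardy and Bliss [5]. For the simple symmetric random walk, we obtain
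$$\mathbb P\Big(\frac1{\log n}\sum_{k\le n}\frac{S_k^2}{k^2}\ge x\Big)=n^{-\frac{(x-1)^2}{8x}+o(1)}\qquad(x>1),$$
$$\log\mathbb P\Big(\frac1{\log n}\sum_{k\le n}\frac{S_k^4}{k^3}\ge x\Big)\sim-\sqrt{\frac{(x-3)\log n}6}\qquad(x>3).$$

Now keep $\gamma_n=1/n$ and let $X_1$ be Bernoulli with parameter $q$. Use the control $\delta_1$ on $[0,T]$ and $\pi$ on $(T,2T]$, and let $T\to\infty$. We get
$$\Theta_2\le\frac{\log(1/q)}{2(1-q)^2}.$$
For $q\le1/12$, this is smaller than the Gaussian value $1/(8q(1-q))$. The phase transition therefore occurs already in the classical ASCLT. With $T=1$, the same control gives $\Theta_p=O(\log(1/q))$ as $q\to0$, whereas (3.1) is of order $1/q$.

### 3.2. Nonlinear regression and stochastic gradient

Let $d=1$, $\kappa=0$ and $F(z,x)=h(z)+x$. Assume that $h$ is Lipschitz, strongly decreasing and twice differentiable at $z^*$. Let the noise be bounded and centered, with variance $\sigma^2>0$ and third moment $\mu_3$. Its Cramér transform is $u^2/(2\sigma^2)-\mu_3u^3/(6\sigma^6)+O(u^4)$, and $L(z)$ is its value at $-h(z)$. Hence
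$$\frac{L(z)}{(z-z^*)^2}=\frac{H^2}{2\sigma^2}+\frac{H\big(3\sigma^4h''(z^*)+\mu_3H^2\big)}{6\sigma^6}\,(z-z^*)+o(z-z^*).$$
By (2.3), the phase transition occurs as soon as $3\sigma^4h''(z^*)+\mu_3H^2\ne0$. In this model, the Ornstein–Uhlenbeck approximation thus generically underestimates the probability of a very large cumulated error, by a factor exponential in $s_n$.

In any dimension, $(H6)$ also covers stochastic gradient algorithms whose sample losses are uniformly smooth and strongly convex, provided the sample gradient at the optimum is bounded and has a nondegenerate covariance.

### 3.3. Recursive estimation of quantiles

Let $X_1$ have compact support and distribution function $\Phi$, with $\Phi(z^*)=\delta\in(0,1)$ and $\Phi'(z^*)>0$. Consider
$$Z_{n+1}=Z_n+\gamma_n\big(\delta-\mathbb 1_{\{X_{n+1}\le Z_n\}}\big),\qquad\gamma_n=\gamma_0n^{-\alpha},\quad0<\alpha<1 .$$
The iterates stay in a compact interval on which $h=\delta-\Phi$ satisfies $(H1)$, and the values of $h$ elsewhere are irrelevant. Theorem 2.2 applies, with the rate (2.1), $\sigma^2=\delta(1-\delta)$ and $\Sigma=\sigma^2/(2\Phi'(z^*))$. Theorem 2.3 does not apply, because the increments are not Lipschitz.

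## 4. Proofs

We take $z^*=0$ and set $\lambda=(c-\kappa)/2$. Let $t_k=s_{k-1}$, with $t_1=0$, and define $k(t)$ by $t_{k(t)}\le t<t_{k(t)+1}$. A sequence $(x_k)$ is identified with the step function $x(t)=x_{k(t)}$, so that
$$G_n=\frac1{s_n}\int_0^{s_n}\delta_{U(t)}\,dt .$$
Constants $C$ and terms $o(1)$ are deterministic. We equip $\mathcal P$ with the bounded Lipschitz distance $d_{BL}$, whose balls are convex.

We use the following standard fact [10, Theorem 4.1.11 and Lemma 1.2.18]. An exponentially tight sequence satisfies the LDP as soon as the upper and lower exponential rates of small balls have a common limit at each point.

### 4.1. Proof of Theorem 2.2

With $\theta_k=\sqrt{v_{k+1}/v_k}=1+(\kappa+o(1))\gamma_k$, equation (1.1) becomes
$$\Delta_k:=U_{k+1}-U_k=\gamma_k(B_k+r_{k+1})+\theta_k\sqrt{\gamma_k}\,\varepsilon_{k+1},\tag{4.1}$$
where $|r_{k+1}|\le o(1)$ and
$$B_k=\gamma_k^{-1}(\theta_k-1)U_k+\theta_k\sqrt{v_k}\,h(U_k/\sqrt{v_k}).$$
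By $(H1)$ and $(H5)$, one has $|B_k|\le C|U_k|$, and $\langle U_k,B_k\rangle\le-\lambda|U_k|^2$ for large $k$. Moreover, $B_k-AU_k\to0$ uniformly when $U_k$ stays bounded. By $(H3)$, for $m\ge2$,
$$\mathbb E[|\Delta_k|^m|\mathcal F_k]\le C_m\gamma_k^{m/2}\big(1+o(1)|U_k|^m\big).\tag{4.2}$$

#### 4.1.1. Upper bound

**Lemma 4.1.** *(a) For $\varphi\in C_c^\infty$,*
$$\log\mathbb E\big[e^{\varphi(U_{k+1})-\varphi(U_k)}\big|\mathcal F_k\big]\le\gamma_k\big(\mathcal H\varphi(U_k)+o(1)\big).$$

*(b) For every even $m\ge2$, there is $r\ge1$ such that $\Psi(u)=(r^2+|u|^2)^{m/2}$ satisfies, for large $k$,*
$$\mathbb E[\Psi(U_{k+1})|\mathcal F_k]\le\Psi(U_k)\exp\Big(\gamma_k\big(1-\tfrac{m\lambda}2\mathbb 1_{\{|U_k|>r\}}\big)\Big).$$

*(c) For large $k$, $\mathbb E[|U_{k+1}|^2|\mathcal F_k]\le(1-\lambda\gamma_k)|U_k|^2+C\gamma_k$.*

*Proof.* (a) Let $\varphi$ vanish outside the ball of radius $\rho\ge1$. On $\{|U_k|\le2\rho\}$, expand $e^\varphi$ to second order. By $(H2)$ and (4.2) with $m=3$, the conditional expectation is $1+\gamma_k(\mathcal H\varphi(U_k)+o(1))$. On $\{|U_k|>2\rho\}$, the increment of $\varphi$ vanishes unless $|\Delta_k|\ge|U_k|/2$. This has conditional probability $O(\gamma_k^2)$, by (4.2) with $m=4$.

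(b), (c) Put $w^2=r^2+|u|^2$. Taylor's formula gives
$$\Psi(u+x)\le\Psi(u)+mw^{m-2}\langle u,x\rangle+C_m(w^{m-2}|x|^2+|x|^m).$$
With $u=U_k$, it follows from (4.1) and (4.2) that
$$\frac{\mathbb E[\Psi(U_{k+1})|\mathcal F_k]}{\Psi(U_k)}\le1+\gamma_k\Big(-m\lambda\frac{|U_k|^2}{w^2}+\frac{C_m}{w^2}+o(1)\Big),$$
where $C_m$ does not depend on $r$. Take $r$ large for (b), and $m=2$, $r=1$ for (c). $\square$

Iterating (b) and using Markov's inequality, we get
$$\mathbb P\big(G_n(|u|>r)>\eta\big)\le C\exp\big(s_n(1-m\lambda\eta/2)\big).$$
Since $m$ is arbitrary, $(G_n)$ is exponentially tight. Iterating (a), we get
$$\mathbb E\exp\big(-s_nG_n(\mathcal H\varphi)\big)\le e^{o(s_n)} .$$
The function $\mathcal H\varphi$ is bounded and continuous. Markov's inequality and optimization over $\varphi$ give the upper bound $I(\mu)$ for small balls around $\mu$.

#### 4.1.2. Lower bound

We prove a conditional version, which will be needed again.

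**Lemma 4.2.** *Let $I(\mu)<\infty$, let $\mathcal O$ be a neighborhood of $\mu$, and let $\eta>0$. Let $j_n\to\infty$ and $\rho_n\ge1$ satisfy $s_{j_n}+\log\rho_n=o(s_n)$. Then, for large $n$,*
$$\mathbb P(G_n\in\mathcal O\,|\,\mathcal F_{j_n})\ge e^{-s_n(I(\mu)+\eta)}\quad\text{a.s. on }\{|U_{j_n}|\le\rho_n\}.$$

*Proof.* Let $\mathcal O$ contain the ball of radius $3\delta$ around $\mu$. Set $\tau_n=t_{j_n}+1+2\lambda^{-1}\log\rho_n=o(s_n)$. By Lemma 4.1(c), there is a constant $\rho$ such that
$$\mathbb P\big(|U(\tau_n)|\le\rho\,\big|\,\mathcal F_{j_n}\big)\ge\tfrac12\quad\text{on }\{|U_{j_n}|\le\rho_n\}.$$
We also take $\rho^2\ge16\operatorname{tr}\Sigma$. Call a path $x$ on $[0,T]$ *good* if $|x(T)|<\rho$ and its occupation measure is at distance less than $2\delta$ from $\mu$.

Let $Y^u_t=e^{tA}u+Y_t$. We claim that, for some $T$,
$$\mathbb P(Y^u\text{ is good})>e^{-T(I(\mu)+\eta/2)}\quad\text{for all }|u|\le\rho.\tag{4.3}$$
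For large $S$, the Donsker–Varadhan theorem and the Gaussian tail of $Y_S$ give
$$\mathbb P\Big(d_{BL}\Big(\frac1S\int_0^S\delta_{Y_t}dt,\mu\Big)<\delta,\ |Y_S|\le S\Big)\ge e^{-S(I(\mu)+\eta/4)} .$$
Take $T=S+\sqrt S$. On this event, the occupation measure of $Y^u$ on $[0,T]$ is within $\delta+o(1)$ of $\mu$. Furthermore, $Y^u_T$ is the sum of a term $o(1)$ and of an independent centered Gaussian vector of covariance at most $\Sigma$. Thus $|Y_T^u|<\rho$ with conditional probability at least $3/4$, which proves (4.3).

Next, let $t\to\infty$ along a sequence, and condition on events of $\mathcal F_{k(t)}$ on which $U(t)$ tends uniformly to some $u$. All the bounds in (4.1), (4.2) and $(H2)$ survive this conditioning. The drift and the conditional covariance converge locally uniformly to those of $Y^u$, and the fourth moments of the jumps have a vanishing sum on bounded time intervals. The diffusion approximation theorem [14, Theorem 7.4.1] then shows that $U(t+\cdot)$ converges in law to $Y^u$. Good paths form an open set. Arguing by contradiction and using the compactness of the ball, we deduce from (4.3) that, for all large $t$,
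$$\mathbb P\big(U(t+\cdot)\text{ is good}\,\big|\,\mathcal F_{k(t)}\big)\ge e^{-T(I(\mu)+\eta/2)}\quad\text{a.s. on }\{|U(t)|\le\rho\}.$$

Apply this successively to the $\lfloor(s_n-\tau_n)/T\rfloor$ blocks of length $T$ that follow $\tau_n$. If they are all good, convexity gives $d_{BL}(G_n,\mu)\le2\delta+o(1)$. The lemma follows. $\square$

By Lemma 4.1(c), $\sup_k\mathbb E|U_k|^2<\infty$. Taking $j_n\to\infty$ slowly and $\rho_n$ equal to a large constant, we obtain the lower bound. This proves (i).

#### 4.1.3. Necessity of the moment assumption

Let $f(u)=(1+|u|^2)^{-1}$. For all $u$ and $x$,
$$f(u+x)\le f(u)\big(1-2f(u)\langle u,x\rangle+C|x|^2\big).$$
For $|x|\le1$ this is Taylor's formula. For $|x|>1$ it follows from $f(u+x)\le2(1+|x|^2)f(u)$.

Since $|U_k+\gamma_kB_k|\ge(1-C\gamma_k)|U_k|$, there is $k_0\ge2$ such that
$$\mathbb E[f(U_{k+1})|\mathcal F_k]\le e^{C\gamma_k}f(U_k)\qquad(k\ge k_0).$$
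Only the variance of the noise has been used. On $\{|U_{k_0}|\ge e^{Cs_n}\}$, we get
$$\mathbb E[G_n(f)|\mathcal F_{k_0}]\le s_{k_0}/s_n+e^{-Cs_n}\to0 .$$

If $\mathbb E|\varepsilon_1|^m=\infty$, then $\mathbb E|U_{k_0}|^m=\infty$. Hence $\mathbb P(|U_{k_0}|\ge x)\ge x^{-m-1}$ for arbitrarily large $x$. Since $s_{n+1}-s_n\to0$, it follows that, for every $\eta>0$,
$$\limsup_ns_n^{-1}\log\mathbb P(G_n(f)\le\eta)\ge-(m+1)C .$$
If an LDP held, a compact level set would meet all the closed sets $\{\mu:\mu(f)\le\eta\}$. It would then contain a measure with $\mu(f)=0$, which is impossible. This proves (ii).

### 4.2. Proof of Theorem 2.3

Now $v_k=1/\gamma_k$, and $\mathcal F_k=\sigma(X_2,\dots,X_k)$. The map $z\mapsto z+\gamma_kF(z,x)$ has Lipschitz constant at most $1-c\gamma_k+C\gamma_k^2$. The iterates and all the responses therefore stay in a deterministic ball, on which $F$ is bounded. We write $\|\cdot\|_p$ for the norm of $L^p([0,s_n])$.

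Two elementary inequalities will be used. The first is Pinsker's inequality,
$$|\nu(\phi)-\pi(\phi)|\le\|\phi\|_\infty\sqrt{2K(\nu)}.$$
The second holds for $f$ continuous and positively homogeneous of degree $p$, and for $\eta>0$:
$$|f(u)-f(u')|\le\eta|u|^p+C_\eta|u-u'|^p.\tag{4.4}$$

#### 4.2.1. Controlled trajectories

Given probability measures $\nu_1,\dots,\nu_n$, let $y$ be the response to the control $t\mapsto\nu_{k(t)}$ on $[0,s_n]$. Set
$$D(t)=\sqrt{v(t)}\,y(t),\qquad\mathcal K=\sum_{k=1}^nK(\nu_k)=\int_0^{s_n}v(t)K(\nu_{k(t)})\,dt .$$

**Lemma 4.3.** *Let $f$ be continuous and positively homogeneous of degree $p\ge2$. Then $\Theta(f)>0$ and $\|D\|_p^2\le C\mathcal K$. For every $\eta>0$,*
$$\int_0^{s_n}f(D(t))\,dt\le\big(\Theta(f)^{-p/2}+\eta\big)\mathcal K^{p/2}+C_\eta .\tag{4.5}$$
*The constants depend neither on $n$ nor on the control.*

*Proof.* By monotonicity and Pinsker's inequality,
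$$\tfrac{d}{dt}|y|\le-c|y|+C\sqrt{K(\nu_{k(t)})}.$$
By $(H5)$, $v(t)\le Cv(t')e^{2(\kappa+\lambda)(t-t')}$ for $t\ge t'$. Since $c-\kappa-\lambda=\lambda$,
$$|D(t)|\le C\int_0^te^{-\lambda(t-t')}\sqrt{v(t')K(\nu_{k(t')})}\,dt' .$$
Young's convolution inequality gives $\|D\|_p^2\le C\mathcal K$. The same computation with $e^{2\kappa t}$ in place of $v(t)$ gives $\Theta(f)>0$.

To prove (4.5), fix $T$ and $\tau\in(0,T)$, and cut $[0,s_n]$ at the points $\tau+jT$. On each piece $[t',t'')$, let $\tilde y$ solve the same controlled equation with $\tilde y(t')=0$, and set $\tilde D=\sqrt v\,\tilde y$. Monotonicity gives
$$|D(t)-\tilde D(t)|\le Ce^{-\lambda(t-t')}|D(t')|,$$
so that
$$\|D-\tilde D\|_p^p\le C\sum_{j:\,\tau+jT\le s_n}|D(\tau+jT)|^p .$$
The mean of the right side over $\tau$ is $C\|D\|_p^p/T$. Choose $T$ large, depending only on $\eta$, and $\tau$ for which the sum is at most its mean. By (4.4),
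$$\int f(D)\le\int f(\tilde D)+2\eta\|D\|_p^p,\qquad\|\tilde D\|_p\le2\|D\|_p .$$

On a piece $[t',t'')$, one has $v(t)=(1+o(1))v(t')e^{2\kappa(t-t')}$ as $t'\to\infty$. Let $\mathcal K'$ be the part of the integral $\mathcal K$ carried by this piece. For $t'$ beyond a threshold depending only on $\eta$, definition (2.2) and (4.4) give
$$\int_{t'}^{t''}f(\tilde D)\le\big(\Theta(f)^{-p/2}+\eta\big)(\mathcal K')^{p/2}+\eta\int_{t'}^{t''}|\tilde D|^p .$$
The earlier pieces contribute a bounded amount, since $\tilde y$ is bounded. Sum over the pieces, using $\sum(\mathcal K')^{p/2}\le\mathcal K^{p/2}$ and $\|D\|_p^p\le C\mathcal K^{p/2}$. This is (4.5) with $C\eta$ in place of $\eta$. $\square$

Now let $\mathbb Q$ be a law for $(X_2,\dots,X_{n+1})$ with finite relative entropy $\operatorname{Ent}(\mathbb Q)$ with respect to $\mathbb P$. Let $\nu_k$ be the conditional law of $X_{k+1}$ given $\mathcal F_k$ under $\mathbb Q$. We use the chain rule and the entropy inequality [12]: for every event $E$,
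$$\operatorname{Ent}(\mathbb Q)=\mathbb E_{\mathbb Q}\sum_{k=1}^nK(\nu_k),\qquad\mathbb Q(E)\log\frac1{\mathbb P(E)}\le\operatorname{Ent}(\mathbb Q)+\log2 .\tag{4.6}$$
If $\mathbb Q=\mathbb P(\cdot\,|E)$, then $\operatorname{Ent}(\mathbb Q)=-\log\mathbb P(E)$. For a process $\xi$, write
$$\langle\xi\rangle=\mathbb E_{\mathbb Q}\,\frac1{s_n}\int_0^{s_n}\xi(t)\,dt .$$
This is the expectation for a probability measure on pairs (sample, time). With $\zeta_k=v_kK(\nu_k)$, one has $\langle\zeta\rangle=\operatorname{Ent}(\mathbb Q)/s_n$.

Let $\chi_k\in\{0,1\}$ be $\mathcal F_k$-measurable. Set $\tilde\nu_k=\nu_k$ if $\chi_k=1$, and $\tilde\nu_k=\pi$ otherwise. From now on, $y$, $D$ and $\mathcal K$ are built from $(\tilde\nu_k)$. We put
$$W=U-D,\qquad g_k=(1-\chi_k)\sqrt{\zeta_k}.$$

**Lemma 4.4.** *One has $|W|\le w+V$, where $\sup_t\mathbb E_{\mathbb Q}V(t)^m\le C_m$ for all $m$, and $w$ is the image of $g$ by a linear map that is bounded on $L^\infty$ and on $L^2([0,s_n])$. The bounds do not depend on $n$, $\mathbb Q$ or $\chi$.*

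*Proof.* Let $W_k=W(t_k)$. Since $\dot y$ is bounded, $|W(t)-W_{k(t)}|\le C$, and it suffices to bound $W_k$.

Let $b_k(z)$ and $\tilde b_k(z)$ be the means of $F(z,\cdot)$ under $\nu_k$ and $\tilde\nu_k$. Then
$$Z_{k+1}=Z_k+\gamma_kb_k(Z_k)+\gamma_ke_{k+1},\qquad y(t_{k+1})=y(t_k)+\gamma_k\tilde b_k(y(t_k))+O(\gamma_k^2).$$
Here $(e_k)$ is a bounded martingale difference sequence under $\mathbb Q$, and $y(t_{k+1})$ is $\mathcal F_k$-measurable.

The field $\tilde b_k$ has the same Lipschitz and monotonicity constants as $F$. By Pinsker's inequality, $\sqrt{v_k}\,|b_k-\tilde b_k|(Z_k)\le Cg_k$. Hence, for $k\ge k_0$,
$$W_{k+1}=\tilde W_k+\theta_k\sqrt{\gamma_k}\,e_{k+1},\qquad|\tilde W_k|\le(1-\lambda\gamma_k)|W_k|+C\gamma_k(g_k+1),$$
where $\tilde W_k$ is $\mathcal F_k$-measurable.

Define $w_k=0$ for $k\le k_0$, and
$$w_{k+1}=(1-\lambda\gamma_k)w_k+C\gamma_kg_k\qquad(k\ge k_0).$$
The bound in $L^\infty$ is clear. By convexity, $w_{k+1}^2\le(1-\lambda\gamma_k)w_k^2+C^2\lambda^{-1}\gamma_kg_k^2$, and summation gives the bound in $L^2$.

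Let $V_k=(|W_k|-w_k)^+$ and $\tilde V_k=(|\tilde W_k|-w_{k+1})^+$, so that $\tilde V_k\le(1-\lambda\gamma_k)V_k+C\gamma_k$. For $m\ge4$ and $w\ge0$, the Hessian of $u\mapsto((|u|-w)^+)^m$ has norm at most $m^2((|u|-w)^+)^{m-2}$. Therefore, for large $k$,
$$\mathbb E_{\mathbb Q}[V_{k+1}^m|\mathcal F_k]\le\tilde V_k^m+C_m\gamma_k(\tilde V_k^{m-2}+1)\le(1-\lambda\gamma_k)V_k^m+C'_m\gamma_k .$$
For each fixed $k$, $V_k$ is bounded by a constant. The moment bounds follow. $\square$

In particular, when $\chi\equiv1$, all the moments of $W(t)$ are uniformly bounded. The next lemma constructs the excursion described in the introduction.

**Lemma 4.5.** *Let $f$ be continuous and positively homogeneous of degree $p\ge2$, with $\Theta(f)<\infty$. Assume that $f\ge0$ or that $d=1$. Let $b,\eta>0$. There are indices $i_n<j_n$ and product laws $\mathbb Q_n$, which modify only $X_{i_n+1},\dots,X_{j_n}$, such that*
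$$i_n\to\infty,\qquad s_{j_n}=o(s_n),\qquad v_{j_n}=O(s_n),\qquad t_{j_n}-t_{i_n}=O(1),$$
$$\operatorname{Ent}(\mathbb Q_n)\le(\Theta(f)+\eta)(bs_n)^{2/p}\quad\text{for large }n.$$
*With $\chi\equiv1$, the function $D$ is deterministic, and*
$$\liminf_n\frac1{s_n}\int_{t_{i_n}}^{t_{j_n}}f(D)>b,\qquad\liminf_n\frac1{s_n}\int_0^{s_n}f(D)>b .$$

*Proof.* Choose a control $(\nu^\circ_t)_{t\le T}$, with response $y^\circ$, whose upper and lower integrals $\mathcal A$ and $\mathcal G$ in (2.2) satisfy $\mathcal A<(\Theta(f)+\eta)\mathcal G^{2/p}$. We may assume that $f(y^\circ(T))\ge0$. Indeed, otherwise $d=1$, and stopping at the last zero of $y^\circ$ increases $\mathcal G$ without increasing $\mathcal A$.

Pick $b'>b$ such that $\mathcal A(b'/\mathcal G)^{2/p}<(\Theta(f)+\eta)b^{2/p}$. Let $i_n$ be the first index with
$$v_{i_n}\ge(b's_n/\mathcal G)^{2/p},$$
and let $j_n=k(t_{i_n}+T)$. The two sides of the last inequality are equivalent as $n\to\infty$, and $v_{j_n}\sim e^{2\kappa T}v_{i_n}$. Since $s_k=o(v_k)$, we get $s_{j_n}=o(s_n)$.

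Under $\mathbb Q_n$, give $X_{k+1}$ the law $\nu^\circ_{t_k-t_{i_n}}$ for $i_n\le k<j_n$. Riemann sums give $\operatorname{Ent}(\mathbb Q_n)=v_{i_n}(\mathcal A+o(1))$. The response $y$ vanishes up to time $t_{i_n}$, and $y(t_{i_n}+\cdot)\to y^\circ$ uniformly on $[0,T]$, because the two controls differ on a set of vanishing length. Thus
$$\int_{t_{i_n}}^{t_{j_n}}f(D)=v_{i_n}^{p/2}(\mathcal G+o(1))\sim b's_n .$$

After time $t_{j_n}$, the response follows $\dot y=h(y)$. Along the solution of this equation issued from $y^\circ(T)$, the function $f$ stays nonnegative, since for $d=1$ the solution keeps its sign. By contraction and (4.4), the integral of $f(D)$ over $[t_{j_n},s_n]$ is at least $-o(s_n)$. $\square$

#### 4.2.2. Case $p>2$

Take $\chi\equiv1$. We first show that, for any laws $\mathbb Q=\mathbb Q_n$ with $\operatorname{Ent}(\mathbb Q_n)=O(s_n^{2/p})$,
$$G_n(f)-\frac1{s_n}\int_0^{s_n}f(D)\longrightarrow G(f)\quad\text{in }\mathbb Q_n\text{-probability}.\tag{4.7}$$

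The entropy is $o(s_n)$. Theorem 2.2 and (4.6) therefore give $G_n\to G$ in $\mathbb Q_n$-probability, and Lemma 4.3 gives $\langle|D|^2\rangle\to0$. So the occupation measure of $W=U-D$ also converges to $G$. Since $\langle|W|^{2p}\rangle$ is bounded,
$$\frac1{s_n}\int_0^{s_n}f(W)\to G(f)\quad\text{in }\mathbb Q_n\text{-probability}.$$

For $\eta>0$, set
$$\Xi=\big(|f(D+W)-f(D)-f(W)|-\eta|D|^p\big)^+ .$$
By (4.4), $\Xi\le C_\eta|W|^p$. Under $\langle\cdot\rangle$, $D$ tends to zero in probability and $W$ is tight, so $\Xi$ tends to zero in probability. Uniform integrability gives $\langle\Xi\rangle\to0$. Finally,
$$\|D\|_p^p/s_n\le C\big(\mathcal K/s_n^{2/p}\big)^{p/2}$$
is tight under $\mathbb Q_n$. As $\eta$ is arbitrary, (4.7) follows. In particular, $G_n(f)\to G(f)$ in $\mathbb P$-probability.

Let $b>0$ and $E_n=\{G_n(f)\ge G(f)+b\}$. Suppose that $-\log\mathbb P(E_n)\le\ell s_n^{2/p}$ along a subsequence, and take $\mathbb Q_n=\mathbb P(\cdot\,|E_n)$. By (4.7) and (4.5), for $0<\eta<b$,
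$$\big(\Theta(f)^{-p/2}+\eta\big)\mathcal K^{p/2}\ge(b-\eta)s_n$$
with $\mathbb Q_n$-probability tending to one. Since $\mathbb E_{\mathbb Q_n}\mathcal K\le\ell s_n^{2/p}$, letting $\eta\to0$ yields $\ell\ge\Theta(f)b^{2/p}$.

Conversely, if $\Theta(f)<\infty$, the laws of Lemma 4.5 satisfy $\mathbb Q_n(E_n)\to1$ by (4.7). Together with (4.6), this proves
$$\lim_ns_n^{-2/p}\log\mathbb P(E_n)=-\Theta(f)\,b^{2/p}.$$

The same holds for $-f$. When $f\ge0$, one has $\Theta(-f)=\infty$, and only the upper bound is needed. On each side of $G(f)$, the exponent is either infinite, or continuous and strictly monotone. These tail estimates are therefore equivalent to the LDP in (iii).

#### 4.2.3. Case $p=2$

*Exponential tightness.* Take $\mathbb Q=\mathbb P(\cdot\,|M_n\ge x)$ and $\chi\equiv1$. By Lemmas 4.3 and 4.4,
$$x\le2\langle|D|^2\rangle+2\langle|W|^2\rangle\le C\big(1-s_n^{-1}\log\mathbb P(M_n\ge x)\big).$$
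With Theorem 2.2, this shows that $(G_n,M_n)$ is exponentially tight.

*Upper bound.* Fix $(\mu,x)$ and suppose that
$$\ell=-\lim_{\delta\to0}\limsup_n\frac1{s_n}\log\mathbb P\big(d_{BL}(G_n,\mu)<\delta,\ |M_n-x|<\delta\big)$$
is finite. Along a subsequence, there are $\delta_n\to0$ such that the corresponding events $E_n$ satisfy $-\log\mathbb P(E_n)\le(\ell+o(1))s_n$. Take $\mathbb Q=\mathbb P(\cdot\,|E_n)$. Under $\langle\cdot\rangle$, the law of $U$ converges to $\mu$, and $\langle|U|^2\rangle\to x$. Hence $m_2(\mu)\le x$.

We split the entropy into a uniformly integrable part and a concentrated part. Since $\langle\zeta\rangle\le\ell+o(1)$, we may assume that the law of $\zeta$ under $\langle\cdot\rangle$ converges to a law with mean $\ell_0\le\ell$. Choose $a_n\to\infty$ so slowly that $\langle\zeta\mathbb 1_{\{\zeta\le a_n\}}\rangle\to\ell_0$, and set
$$\chi_k=\mathbb 1_{\{\zeta_k>a_n\}}.$$
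Then $g^2=(1-\chi)\zeta$ converges in law and in mean, so it is uniformly integrable. Moreover,
$$\langle\chi\zeta\rangle\le\ell-\ell_0+o(1),\qquad\big\langle\chi(1+\sqrt\zeta)\big\rangle\to0 .\tag{4.8}$$

We first show that $\ell_0\ge I(\mu)$. Let $\varphi\in C_c^\infty$ and $\phi_k=\varphi(U_{k+1})-\varphi(U_k)$. The variational formula for entropy and Lemma 4.1(a) give
$$K(\nu_k)\ge\mathbb E_{\mathbb Q}[\phi_k|\mathcal F_k]-\gamma_k\big(\mathcal H\varphi(U_k)+o(1)\big).$$
Also $|\phi_k|\le C\sqrt{\gamma_k}$, and $\mathbb E[\phi_k|\mathcal F_k]\le C\gamma_k$ by Jensen's inequality and Lemma 4.1(a). Pinsker's inequality then gives
$$\mathbb E_{\mathbb Q}[\phi_k|\mathcal F_k]\le C\gamma_k(1+\sqrt{\zeta_k}).$$
Use the first bound when $\chi_k=0$ and the second when $\chi_k=1$. We obtain
$$(1-\chi_k)K(\nu_k)\ge\mathbb E_{\mathbb Q}[\phi_k|\mathcal F_k]-\gamma_k\big(\mathcal H\varphi(U_k)+o(1)\big)-C\gamma_k\chi_k(1+\sqrt{\zeta_k}).$$
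Sum over $k$, take expectations and divide by $s_n$. The sum of the $\phi_k$ is bounded, so (4.8) gives $\ell_0\ge-\mu(\mathcal H\varphi)$. Hence $\ell_0\ge I(\mu)$.

We next show that $\ell-\ell_0\ge\Theta_2(x-m_2(\mu))$. The process $g$ is the sum of a bounded term and a term with arbitrarily small $\langle\cdot\rangle$-mean square. By Lemma 4.4 the same is true of $w$, so $|W|^2$ is uniformly integrable. For $r,\eta>0$,
$$|U|^2\le(|U|\wedge r)^2+(1+\eta)|D|^2+C_\eta|W|^2\mathbb 1_{\{|U|>r\}}.$$
Apply $\langle\cdot\rangle$, and let $n\to\infty$ and then $r\to\infty$. The last term disappears because $U$ is tight. By (4.5) and (4.8),
$$x\le m_2(\mu)+(1+\eta)(\Theta_2^{-1}+\eta)(\ell-\ell_0).$$
Letting $\eta\to0$ and adding the two bounds, we obtain $\ell\ge\mathcal J(\mu,x)$.

*Lower bound.* Let $\mathcal J(\mu,x)<\infty$, $b=x-m_2(\mu)$ and $\delta>0$. Suppose that $b>0$, apply Lemma 4.5 to $f=|\cdot|^2$, and set
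$$E_n=\Big\{\int_{t_{i_n}}^{t_{j_n}}|U|^2dt\ge bs_n\Big\}\in\mathcal F_{j_n}.$$
This time window has bounded length and $W$ has bounded moments, so $\mathbb Q_n(E_n)\to1$. By (4.6),
$$\mathbb P(E_n)\ge\exp\big(-s_n((\Theta_2+\eta)b+o(1))\big).$$
Since $|U_{j_n}|\le C\sqrt{s_n}$, Lemma 4.2 applies conditionally on $\mathcal F_{j_n}$. For every $r>0$, on $E_n$,
$$M_n\ge G_n(|\cdot|^2\wedge r)+b-o(1).$$
Taking $r$ large, we conclude that, for every neighborhood $\mathcal O$ of $\mu$,
$$\liminf_n\frac1{s_n}\log\mathbb P(G_n\in\mathcal O,\ M_n>x-\delta)\ge-\mathcal J(\mu,x).\tag{4.9}$$
When $b=0$, (4.9) follows directly from Theorem 2.2.

It remains to exclude larger values of $M_n$. For $x'\ge x+\delta$, one has $\mathcal J(\mu,x')\ge\mathcal J(\mu,x)+\Theta_2\delta$. By exponential tightness, we may restrict $x'$ to a compact interval $[x+\delta,x_1]$. Cover $\{\mu\}\times[x+\delta,x_1]$ by finitely many balls and apply the upper bound to each. For $\mathcal O$ small enough, this gives
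$$\limsup_n\frac1{s_n}\log\mathbb P(G_n\in\mathcal O,\ M_n\ge x+\delta)\le-\mathcal J(\mu,x)-\frac{\Theta_2\delta}2 .$$
Thus (4.9) remains true with $|M_n-x|<\delta$ in place of $M_n>x-\delta$. This proves (ii).

#### 4.2.4. Case $p<2$

The pair $(G_n,M_n)$ takes its values in the closed set $\{(\mu,x):m_2(\mu)\le x\}$. If $f(u)=o(|u|^2)$, the map $(\mu,x)\mapsto\mu(f)$ is continuous on this set. Part (i) follows from (ii) by the contraction principle. $\square$

### 4.3. Proof of Corollary 2.4

Here $\Sigma=\sigma^2/(2a)$. Let $m_2(\mu)=x$, and let $\mathcal I(\mu)$ be the Fisher information of $\mu$. Expanding (2.1) gives
$$I(\mu)=\frac{\sigma^2}8\Big(\mathcal I(\mu)-\frac2\Sigma+\frac x{\Sigma^2}\Big).$$
By the Cramér–Rao inequality, $I(\mu)\ge J_0(x)$, with equality only for $\mu=\mathcal N(0,x)$. Theorem 2.3(ii) and the contraction principle then give
$$J(x)=\inf_{0<x'\le x}\big\{J_0(x')+\Theta_2(x-x')\big\}.$$
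Since $J_0'(x')=a^2/(2\sigma^2)-\sigma^2/(8x'^2)$, the formulas in (i) and (ii) follow. For $x>x^*$, the function $\mathcal J$ has the unique minimizer $(\mathcal N(0,x^*),x)$ on $\mathcal P\times[x,\infty)$. As $J$ is continuous at $x$ and $\mathcal J$ has compact level sets, the conditional convergence follows.

Finally, let $\kappa=0$. We use the classical identity
$$L(z)=\inf\Big\{K(\nu):\int F(z,x)\,\nu(dx)=0\Big\}.$$
If $\nu$ centers $F(z,\cdot)$, the response to the constant control $\nu$ converges to $z$. Letting $T\to\infty$ in (2.2) gives $\Theta_2\le L(z)/z^2$.

Conversely, take any control, with response $y$. Let $t$ be uniform on $[0,T]$, and let $\nu^z$ be the conditional mean of $\nu_t$ given $y(t)=z$. For every bounded Borel function $\phi\ge0$,
$$\int_0^T\phi(y)\,y\,\dot y\,dt=\int_0^{y(T)}\phi(z)\,z\,dz\ge0 .$$
Hence $z\int F(z,x)\,\nu^z(dx)\ge0$ for almost every $z$ under the law of $y(t)$. Since $zh(z)<0$ for $z\ne0$, some mixture of $\nu^z$ and $\pi$ centers $F(z,\cdot)$. By convexity of $K$, it follows that $K(\nu^z)\ge L(z)$. Jensen's inequality now gives
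$$\int_0^TK(\nu_t)\,dt\ge\int_0^TL(y(t))\,dt\ge\inf_{z\ne0}\frac{L(z)}{z^2}\int_0^Ty(t)^2dt ,$$
which proves (2.3). $\square$
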